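\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lemme}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\title{Asymptotically optimal classification of anonymous Hawkes paths\\ with bounded rates and bounded degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

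\begin{document}
\maketitle

\begin{abstract}
We study the classification of Multivariate Hawkes Process (MHP) paths whose $M$ components are anonymous: each path is recorded on its own group of individuals, so components cannot be matched across paths. The time window is fixed, $M$ is large, and the likelihood is an average over $M!$ matchings. We find its asymptotic form for every network with bounded degrees and weights, a continuous kernel, and a Lipschitz link function bounded away from zero and infinity. Inhibition is allowed, and no stability or weak-coupling condition is needed. First, an anonymous path stays at bounded Kullback--Leibler divergence from an i.i.d.\ sample of $M$ components, and the two laws are mutually contiguous. Second, up to a vanishing error in total variation, their density ratio is the exponential of a quadratic function of a histogram. This gives an asymptotically Bayes classifier in closed form. The Bayes risk tends to zero if and only if the one-component laws of the classes are at Hellinger distances much larger than $M^{-1/2}$. Third, when these laws are pairwise equal or separated, a linear-time rule approaches the Bayes risk with a number of training paths that does not depend on $M$. Finally, for networks made of identical blocks, we obtain the exact order of the information carried by higher-order dependence.
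\end{abstract}

\noindent\textbf{Keywords} Multivariate Hawkes Process $\cdot$ Classification $\cdot$ High dimension $\cdot$ Permutation mixtures $\cdot$ Contiguity

\section{Introduction}

Events recorded on many interacting individuals are commonly described by a multivariate Hawkes process (MHP), and a natural task is to assign a new recording to one of $K$ classes. \citet{DDLS} treat this task in high dimension. They observe $n$ labeled paths of a linear MHP with $M$ components on a fixed window $[0,T]$. They select the edges of each class with a Lasso and refit the coefficients by empirical risk minimization. For networks with at most $s^*$ edges, their excess risk bound is of order $\sqrt{(M+s^*)\log(nM)/n}$.

This approach requires component $j$ to play the same role in every path. Yet in the motivating example of that paper the paths come from different groups of people, and such a correspondence is then rarely available. The same is true of neurons recorded in different animals. We call the components \emph{anonymous} when events are sorted by individual within each path, but the numbering of the individuals carries no information. Edges can then no longer be estimated by averaging over paths, and the likelihood becomes an average over $M!$ matchings. We ask when the classes can still be told apart, what the optimal rule is, and how many training paths it needs.

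\paragraph{Related works.}
Hawkes processes go back to \citet{Hawkes}, and their nonlinear version to \citet{BM}. The classification of univariate paths is studied by \citet{DDS}. For high-dimensional estimation with identified components, see \citet{HRR}, \citet{BBGM} and \citet{CZG}. \citet{MS} recover sparse networks in polylogarithmic observation time. \citet{Link} show that a time of order $\log M$ is necessary and sufficient in a sparse and weakly coupled class, so a fixed window is below the recovery threshold. \citet{DF} and \citet{LXZ} estimate the edge density of an unobserved dense graph, over a growing window.

The closest mathematical results concern permuted data. For \emph{independent}, non-identically distributed variables, a random permutation is at bounded divergence from an i.i.d.\ sample. This is shown by \citet{TP} for finite alphabets, and by \citet{HNW} for general families and the stronger $\chi^2$ divergence. In the broken sample problem, the data are independent \emph{pairs} whose pairing is lost. Its likelihood ratio was studied by \citet{BH}, whose conjecture on the impossibility of consistent detection was proved by \citet{JWX}. These works rely on independence between variables or between pairs. We are not aware of such results for paths interacting on a large connected network.

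\paragraph{Main contributions.}
We consider networks with bounded degrees and weights, a continuous kernel, and a Lipschitz link with values in a compact subset of $(0,\infty)$. The weights may have either sign, and their bound may be large. The linear link of \citet{DDLS} is covered only after clipping at an arbitrary fixed level.

\begin{itemize}
\item We show that the total dependence between all the anonymous components, measured in Kullback--Leibler divergence, is bounded uniformly in $M$. Moreover, the anonymous path and an i.i.d.\ sample are mutually contiguous (Theorem~\ref{thm:iid}).
\item We identify the remaining dependence. Asymptotically, it is an explicit Gaussian factor determined by the law of \emph{two} components (Theorem~\ref{thm:main}). This yields an asymptotically Bayes rule, and a necessary and sufficient condition for a vanishing Bayes risk (Corollary~\ref{cor:bayes}).
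\item When the one-component laws of the classes are pairwise equal or separated, a quadratic discriminant rule approaches the Bayes risk of the anonymous problem with a training size independent of $M$ (Theorem~\ref{thm:learn}). It uses neither the kernel nor the link.
\item For two classes made of repeated blocks that first differ through $r\geq3$ components, the best advantage over guessing has exact order $M^{1-r/2}$ (Theorem~\ref{thm:blocks}).
\end{itemize}

The main idea is that, on a fixed window, a positive fraction of the components is silent. An additional anonymous component could have taken the place of any silent one. Its conditional density is therefore governed by an average of $M$ local quantities, which fluctuates at order $M^{-1/2}$.

\paragraph{Outline of the paper.}
Section~\ref{sec:frame} sets up the model, and Section~\ref{sec:algo} defines the classifier. The results are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:disc}. All proofs are in the Appendix.

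\paragraph{Notations.}
We write $[M]=\{1,\dots,M\}$. The $L^q$ norm of a function or random variable is $\|\cdot\|_q$, and $\varphi_\Sigma$ is the density of $\mathcal N(0,\Sigma)$. We write $\KL$ for the Kullback--Leibler divergence and $I$ for mutual information. For laws with densities $f_1,f_2$, the squared Hellinger distance is $H^2=1-\int\sqrt{f_1f_2}$.

\section{General framework}\label{sec:frame}

\subsection{Formal definitions and notation}

\paragraph{Multivariate counting process.}
Let $\cX$ be the set of finite subsets of $[0,T]$, and let $|x|$ be the number of events of $x\in\cX$. We equip $\cX$ with the measure $\nu$ equal to $e^T$ times the law of a unit-rate Poisson process. Thus $\nu(\{\emptyset\})=1$ and $\int z^{|x|}\dd\nu=e^{zT}$.

Given $\theta=(\mu,A)\in\R^M\times\R^{M\times M}$, the MHP $\cT=(\cT_1,\dots,\cT_M)\in\cX^M$ starts from an empty past and has intensities
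\begin{equation*}
\lambda_j(t;\cT)=\Phi\Big(\mu_j+\sum_{j'=1}^M a_{j,j'}\sum_{t'\in\cT_{j'},\,t'<t}h(t-t')\Big).
\end{equation*}
Different groups need not share the same coefficients. We therefore allow $\theta$ to be random, and drawn afresh for each path. A \emph{model} is a law for $\theta$. A fixed network is the case of a Dirac mass.

\paragraph{Anonymous paths.}
We observe $X=(\cT_{\sigma(1)},\dots,\cT_{\sigma(M)})$, where $\sigma$ is a uniform permutation, independent of everything else and unobserved. We write $P$ for the law of $X$ and $f$ for its density with respect to $\nu^{\otimes M}$. The \emph{one-component law} $\bar P$ is the law of $X_1$, and $\bar f$ is its density. We set
\[
Q=\bar P^{\otimes M}.
\]

\paragraph{Multiclass setting.}
The label $Y\in[K]$ has law $(p_k)_{k\in[K]}$. Given $Y=k$, the path $X$ follows the model of class $k$, and the associated objects carry the index $k$. The learning sample consists of $n$ independent copies $(X^{(i)},Y^{(i)})$ of $(X,Y)$. The risk of a classifier $g:\cX^M\to[K]$ is $\cR(g)=\P(g(X)\neq Y)$, and $\cR^*$ is its minimum.

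\subsection{Assumptions}

The quantities $T,K,\Phi,h,d,a_*,p_0$ are fixed and do not depend on $M$.

\begin{ass}[Bounded rates]\label{ass:link}
The link $\Phi:\R\to[\lambda_0,\lambda_1]$ is Lipschitz, with $0<\lambda_0\le\lambda_1<\infty$. The kernel $h:[0,T]\to\R$ is continuous.
\end{ass}

\begin{ass}[Bounded degrees]\label{ass:degree}
The rows $\theta_j=(\mu_j,a_{j,1},\dots,a_{j,M})$ are independent, and $|a_{j,j'}|\le a_*$. There is a deterministic undirected graph on $[M]$, with degrees at most $d$, such that $a_{j,j'}=0$ unless $j'=j$ or $j'$ is a neighbor of $j$ (written $j'\sim j$).
\end{ass}

\begin{ass}\label{ass:prior}
We have $\min_kp_k\geq p_0>0$.
\end{ass}

These assumptions hold throughout. We denote by $\cP_M$ the set of all models of size $M$ satisfying Assumption~\ref{ass:degree}. The graph is unknown and depends on the model.

\begin{rem}
The sigmoid link and the clipped linear link $\Phi(u)=(u\vee\lambda_0)\wedge\lambda_1$ are typical choices, the former with a positive floor. No condition is placed on the spectral radius of $A$, on a Gram matrix, or on the smallest nonzero weight. The graph may be an expander.
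\end{rem}

\subsection{Bayes rule}

Given $\theta$, the density of $\cT$ with respect to $\nu^{\otimes M}$ is \citep[Chapter~7]{DVJ}
\begin{equation*}
L(\mathbf x)=\prod_{j=1}^M L_j(\mathbf x),\qquad
L_j(\mathbf x)=\exp\Big(-\int_0^T\lambda_j(t;\mathbf x)\dd t\Big)\prod_{t\in x_j}\lambda_j(t;\mathbf x).
\end{equation*}
Hence the Bayes classifier maximizes $p_kf_k(X)$, where
\begin{equation}\label{eq:perm}
f_k(\mathbf x)=\frac1{M!}\sum_{\sigma}\E_k\big[L(x_{\sigma(1)},\dots,x_{\sigma(M)})\big]
\end{equation}
and the expectation is over $\theta$. Even for known parameters, this formula has $M!$ terms.

For fixed $x_j$, the product $\prod_{i\neq j}L_i$ is a probability density in the other variables: it describes the system in which component $j$ is frozen. Therefore the bounds on $L_j$ pass to the marginal densities:
\begin{equation}\label{eq:bounds}
e^{-\lambda_1T}\lambda_0^{|x_j|}\le L_j(\mathbf x)\le\lambda_1^{|x_j|},
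\qquad
e^{-\lambda_1T}\lambda_0^{|x|}\le\bar f(x)\le\lambda_1^{|x|}.
\end{equation}

\section{Classification algorithm}\label{sec:algo}

\subsection{Histogram of a path}

Fix a resolution $m\geq1$ and divide $[0,T]$ into $m$ bins of equal length. We partition $\cX$ into finitely many \emph{cells}. One cell is $\{|x|>m\}$. Two elements with at most $m$ events share a cell if they have the same number of events in every bin. In particular $\{\emptyset\}$ is a cell. Let $D=D_m$ be the number of other cells, and for each of them set
\[
Z_c=\#\{j\in[M]:X_j\in c\}.
\]
This defines a vector $Z\in\mathbb Z^D$. We put
\[
S=Z/\sqrt M,\qquad \bar S=\E[S],\qquad W=S-\bar S,\qquad \Sigma=\Cov(S).
\]
We write $\Sigma^0$ for the covariance of $S$ under $Q$, which is a multinomial covariance. By exchangeability,
\begin{equation}\label{eq:sigma}
\Sigma_{c,c'}=\Sigma^0_{c,c'}+(M-1)\Cov\big(\one_{\{X_1\in c\}},\one_{\{X_2\in c'\}}\big).
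\end{equation}

\subsection{Quadratic discriminant classifier}

Let $\widehat p_k$ be the frequency of class $k$ in the learning sample. Let $\widehat S_k$ and $\widehat\Sigma_k$ be the empirical mean and covariance of the vectors $S(X^{(i)})$ in that class. The classifier is
\begin{equation*}
\widehat g_m(X)\in\argmax_{k\in[K]}\ \widehat p_k\,\varphi_{\widehat\Sigma_k}\big(S(X)-\widehat S_k\big).
\end{equation*}
The score of a class is set to zero if the class is absent or if $\widehat\Sigma_k$ is singular. For fixed $m$, the cost is linear in the size of the data. The rule does not depend on the order of the components, so its risk is the same for any ordering, random or not.

\section{Theoretical results}\label{sec:results}

\subsection{Comparison with an i.i.d.\ sample}

\begin{theo}\label{thm:iid}
Grant Assumptions~\ref{ass:link} and~\ref{ass:degree}.
\begin{enumerate}[label=(\roman*)]
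\item There is a constant $C$, depending only on $T,d,\lambda_0,\lambda_1$, such that for every $M$ and every model in $\cP_M$,
\[
\KL\big(P\,\|\,\bar P^{\otimes M}\big)\le C.
\]
\item Along any sequence of models with $M\to\infty$, and for any events $E_M$, we have $P(E_M)\to0$ if and only if $\bar P^{\otimes M}(E_M)\to0$.
\end{enumerate}
\end{theo}

With identified components, the divergence from the product of the marginals can be of order $M$. Anonymity reduces it to a constant. By (ii), a permutation-invariant statistic has the same rates of convergence in probability under the network as under i.i.d.\ sampling from $\bar P$.

\subsection{Asymptotic form of the Bayes classifier}

We now describe the dependence that remains. Define
\begin{equation}\label{eq:approx}
f^{[m]}(\mathbf x)=\Big(\prod_{j=1}^M\bar f(x_j)\Big)\,
\frac{\varphi_{\Sigma}(W(\mathbf x))}{\varphi_{\Sigma^0}(W(\mathbf x))}\,
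\one_{\{|W(\mathbf x)|\le\log M\}}.
\end{equation}

\begin{theo}\label{thm:main}
Grant Assumptions~\ref{ass:link} and~\ref{ass:degree}. For each $m$ and all $M$ large enough, $\Sigma$ is invertible for every model in $\cP_M$. There is a sequence $\eps_m\to0$, depending only on $T,d,a_*,\Phi,h$, such that for every $m$,
\[
\limsup_{M\to\infty}\ \sup_{\cP_M}\ \big\|f-f^{[m]}\big\|_1\le\eps_m .
\]
\end{theo}

Thus the average \eqref{eq:perm} over $M!$ matchings reduces to a product density times the exponential of a quadratic function. The approximation holds in total variation for the complete continuous-time data. The resolution needed for a given accuracy does not grow with $M$.

\begin{cor}\label{cor:bayes}
Grant Assumptions~\ref{ass:link}--\ref{ass:prior}.
\begin{enumerate}[label=(\roman*)]
\item The rule $g^{[m]}\in\argmax_kp_kf_k^{[m]}$ satisfies $\cR(g^{[m]})-\cR^*\le\eps_m+o(1)$ as $M\to\infty$, uniformly over the classes.
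\item If two models give the same law to $(X_1,X_2)$, then $\|f_1-f_2\|_1\to0$ as $M\to\infty$, uniformly over such pairs.
\item Along any sequence of classes with $M\to\infty$,
\[
\cR^*\to0\quad\Longleftrightarrow\quad M\min_{k\neq l}H^2(\bar P_k,\bar P_l)\to\infty .
\]
\end{enumerate}
\end{cor}

So interactions can make the risk vanish only through their effect on the law of a single component. Dependence between two components can change the risk by a constant. Once the law of two components is fixed, the rest of the network has no asymptotic effect on the risk.

\subsection{Excess risk of the quadratic classifier}

To learn the rule at a fixed resolution, we exclude one-component laws that are distinct but very close.

\begin{ass}\label{ass:sep}
There is $\delta>0$, independent of $M$, such that for all $k,l$, either $\bar P_k=\bar P_l$ or $\|\bar f_k-\bar f_l\|_1\geq\delta$.
\end{ass}

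Let $\cR_m^{G}=1-\int_{\R^D}\max_kp_k\varphi_{\Sigma_k}(y-\bar S_k)\dd y$ be the Bayes risk for Gaussian classes with the same means and covariances as $S$.

\begin{theo}\label{thm:learn}
Grant Assumptions~\ref{ass:link}--\ref{ass:sep}. For every $m$ large enough, there are a constant $C_m$ and a sequence $\eta_{m,M}$, tending to $0$ as $M\to\infty$, such that for all $n$ and all $M$ large enough,
\[
|\cR^*-\cR_m^{G}|\le\eps_m+\eta_{m,M},
\qquad
\E[\cR(\widehat g_m)]-\cR^*\le\eps_m+\eta_{m,M}+\frac{C_m}{\sqrt n}.
\]
The constants and the thresholds on $m$ and $M$ do not depend on $n$ or on the models of the classes.
\end{theo}

For a given accuracy one first chooses $m$ and then $n$, and this choice works for all large $M$. In contrast, the bound of \citet{DDLS} requires $n$ to be much larger than $M$. The two benchmarks differ, since $\cR^*$ is here the best risk achievable from anonymous data.

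\subsection{Block-diagonal networks}

Take $K=2$ and $p_1=p_2=1/2$. Suppose that the network of class $k$ consists of $M/b$ disjoint copies of a fixed network with $b$ nodes. Consider the anonymous law of one block in each class, and assume that these two laws on $\cX^b$ differ. Their \emph{order} is the smallest $r$ for which their $r$-dimensional marginals differ.

\begin{theo}\label{thm:blocks}
In this setting, under Assumptions~\ref{ass:link} and~\ref{ass:degree}, there are $c,C>0$ depending on the blocks such that the following holds.
\begin{enumerate}[label=(\roman*)]
\item If $r=1$, then $\cR^*\le e^{-cM}$.
\item If $r=2$, then $\cR^*$ converges to a limit in $(0,1/2)$.
\item If $r\geq3$, then $cM^{1-r/2}\le 1/2-\cR^*\le CM^{1-r/2}$ for $M$ large enough.
\end{enumerate}
Every order $r\geq2$ occurs for a suitable clipped linear link and suitable unions of stars.
\end{theo}

With identified components, the risk would be exponentially small in all three cases, since the blocks are i.i.d. An example of order $2$ has four nodes: in one class a node excites two others and the fourth is isolated, while in the other class two nodes excite one node each. The case $r=3$ shows that the error in Corollary~\ref{cor:bayes}(ii) cannot in general be $o(M^{-1/2})$. The hierarchy resembles that of multi-reference alignment \citep{BNR}, where the first distinct moment sets the rate.

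\section{Discussion}\label{sec:disc}

For bounded rates and degrees, we have described the law of a short anonymous recording of a large network, and deduced an asymptotically optimal classifier. Some restriction on the degrees is necessary. For a single star with $M-1$ leaves, as in Appendix~\ref{app:blocks}, the fraction of silent components has a random limit and Theorem~\ref{thm:iid} fails.

Several questions remain open. Our proof does not cover the unclipped linear link, because the moment bound \eqref{eq:wbound} is lost. Theorem~\ref{thm:main} gives no rate in $M$, and it is natural to ask whether $M^{-1/2}$ is attainable. We have not determined the training size needed without Assumption~\ref{ass:sep}. Finally, the number of cells grows quickly with $m$, so a practical implementation would select a smaller set of features. We have not carried out a numerical study.

\appendix

\bigskip
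\noindent\textit{Appendix~\ref{app:tech} contains auxiliary results. Appendix~\ref{app:entropy} proves Theorem~\ref{thm:iid}(i). Appendix~\ref{app:main} proves Theorem~\ref{thm:main}, Theorem~\ref{thm:iid}(ii) and Corollary~\ref{cor:bayes}. Theorems~\ref{thm:learn} and~\ref{thm:blocks} are proved in Appendices~\ref{app:learn} and~\ref{app:blocks}. Constants may change from line to line. They never depend on $M$ or $n$, nor on the model except in Appendix~\ref{app:blocks}. Dependence on $m$ or on a moment order $q$ is shown by a subscript.}

\section{Technical results}\label{app:tech}

We shall use the elementary inequality
\begin{equation}\label{eq:maxmin}
\sum_k u_k\le\max_ku_k+\sum_{k<l}u_k\wedge u_l\qquad(u_k\geq0).
\end{equation}

\begin{lemme}\label{lem:plug}
Suppose that an observation has density $f_k$ in class $k$, and let $g\in\argmax_kF_k$ for some measurable functions $F_k$. The risk of $g$ exceeds the Bayes risk for this observation by at most $\sum_k\|p_kf_k-F_k\|_1$.
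\end{lemme}

\begin{proof}
Let $g^*$ maximize $p_kf_k$. The excess risk is the integral of $p_{g^*}f_{g^*}-p_gf_g$. Where $g\neq g^*$, this is at most $(p_{g^*}f_{g^*}-F_{g^*})+(F_g-p_gf_g)$.
\end{proof}

We construct $\cT$ by thinning, as in \citet{BM}. Let $\omega_j=(\theta_j,\Pi_j)$ be independent, where $\Pi_j$ is a unit-rate Poisson process on $[0,T]\times[0,\lambda_1]$, independent of $\theta_j$. A point $(t,z)$ of $\Pi_j$ gives an event of $\cT_j$ if $z\le\lambda_j(t;\cT)$. In particular, the counts $|\cT_j|$ are bounded by independent Poisson variables with mean $\lambda_1T$.

Let $B(j,\rho)$ be the ball of radius $\rho$ around $j$ in the graph. A family $(U_j)_{j\in[M]}$ is \emph{local} if each $U_j$ is a function of $(\theta_i,\cT_i)_{i\in B(j,2)}$.

\begin{lemme}\label{lem:local}
Let $(U_j)$ be local and $\Gamma=M^{-1/2}\sum_j(U_j-\E U_j)$.
\begin{enumerate}[label=(\roman*)]
\item For $q\geq2$, $\|\Gamma\|_q\le C_q\max_j\|U_j\|_{2q}$, where $C_q$ depends only on $q,d,\lambda_1T$.
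\item Along a sequence with $M\to\infty$, if the $U_j$ are uniformly bounded and $\E\Gamma^2\to v$, then $\Gamma$ converges in law to $\mathcal N(0,v)$.
\end{enumerate}
\end{lemme}

\begin{proof}
Fix $j$ and $\rho\geq2$. Replace the $\omega_i$ with $i\notin B(j,\rho)$ by independent copies, and call $\cT'$ and $U_j'$ the resulting variables.

Suppose that $\cT_i\neq\cT_i'$ for some $i\in B(j,\rho)$. At the first time they differ, $\Pi_i$ has a point and the two intensities differ. Hence some neighbor of $i$ differed strictly earlier. If $U_j\neq U_j'$, we can iterate this from a node of $B(j,2)$ until we leave $B(j,\rho)$. This gives a self-avoiding path of $\rho-1$ nodes inside the ball, carrying Poisson points at decreasing times. Counting such configurations,
\[
\P(U_j\neq U_j')\le(d+1)^{\rho}\,\frac{(\lambda_1T)^{\rho-1}}{(\rho-1)!}\le\frac{C^\rho}{\rho!}.
\]
The last bound also holds for $\rho\in\{0,1\}$ if $C\geq1$.

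Set $U_j^\rho=\E[U_j\mid(\omega_i)_{i\in B(j,\rho)}]$ and $U_j^{-1}=\E U_j$. Since $U_j-U_j^\rho=\E[U_j-U_j'\mid\omega]$, H\"older's inequality gives $\|U_j-U_j^\rho\|_q\le2\|U_j\|_{2q}(C^\rho/\rho!)^{1/(2q)}$. After enlarging $C$, the centered variables $\Delta_j^\rho=U_j^\rho-U_j^{\rho-1}$ satisfy the same bound with $4$ in place of $2$.

Color the nodes greedily with at most $(d+1)^{2\rho}$ colors, so that nodes of the same color are at distance greater than $2\rho$. Within a color, the $\Delta_j^\rho$ are independent. The Marcinkiewicz--Zygmund inequality yields
\[
\Big\|M^{-1/2}\sum_j\Delta_j^\rho\Big\|_q\le C_q\,(d+1)^{2\rho}\Big(\frac{C^\rho}{\rho!}\Big)^{1/(2q)}\max_j\|U_j\|_{2q}.
\]
This is summable over $\rho\geq0$, which proves (i).

For (ii), the same bound shows that $\Gamma^\rho=M^{-1/2}\sum_j(U_j^\rho-\E U_j)$ tends to $\Gamma$ in $L^2$ as $\rho\to\infty$, uniformly in $M$. Fix $\rho$. A joint cumulant of $U_{j_1}^\rho,\dots,U_{j_s}^\rho$ vanishes unless the indices are connected by steps of length at most $2\rho$. There are $O(M)$ such tuples, so the $s$-th cumulant of $\Gamma^\rho$ is $O(M^{1-s/2})$. Every limit in law of $\Gamma^\rho$ is therefore centered Gaussian, with the limiting variance. Letting $\rho\to\infty$ gives (ii).
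\end{proof}

\section{Proof of the entropy bound}\label{app:entropy}

\subsection{Insertion at a silent component}

Let $\cT^{j\leftarrow x}$ be $\cT$ with its $j$-th component replaced by $x\in\cX$. Define
\[
w_j(x)=\one_{\{\cT_j=\emptyset\}}\frac{L(\cT^{j\leftarrow x})}{L(\cT)},
\qquad
\ell(x)=\frac1{M\bar f(x)}\sum_{j=1}^Mw_j(x).
\]
Consider the counting measures
\[
\xi=\sum_{j=1}^M\delta_{\cT_j},\qquad \zeta=\delta_\emptyset+\sum_{j=2}^M\delta_{X_j}.
\]
The following identity is of the type of the Georgii--Nguyen--Zessin formula \citep{NZ}.

\begin{lemme}\label{lem:insert}
We have $\E\ell(x)=1$ for all $x$, and for every bounded measurable $F$,
\begin{equation}\label{eq:insert}
\E[F(X_1,\zeta)]=\int\E[\ell(x)F(x,\xi)]\,\bar P(\mathrm dx).
\end{equation}
Moreover, with $\beta=\lambda_1/\lambda_0$, for every $q\geq2$,
\begin{equation}\label{eq:wbound}
\|w_j(x)\|_q\le C_q\lambda_1^{|x|},\qquad
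\|\ell(x)-1\|_q\le C_q\,\beta^{|x|}M^{-1/2}.
\end{equation}
\end{lemme}

\begin{proof}
Since $\nu(\{\emptyset\})=1$, for every bounded $G$,
\[
\E[w_j(x)G(\cT)\mid\theta]=\int L(\mathbf x^{j\leftarrow x})\,G(\mathbf x^{j\leftarrow\emptyset})\prod_{i\neq j}\nu(\mathrm dx_i).
\]
Taking $G=1$ shows that $\E w_j(x)$ is the density of $\cT_j$ at $x$. Hence $\E\ell(x)=1$. Letting $G$ depend on $x$ and integrating, we get
\[
\int\E[w_j(x)F(x,\xi)]\,\nu(\mathrm dx)=\E[F(\cT_j,\xi-\delta_{\cT_j}+\delta_\emptyset)].
\]
Averaging over $j$ gives \eqref{eq:insert}.

In the ratio defining $w_j(x)$, all factors cancel except $L_j$ and the $L_i$ with $i\sim j$. So $(w_j(x))_j$ is local, and \eqref{eq:bounds} gives
\[
w_j(x)\le e^{(d+1)\lambda_1T}\,\lambda_1^{|x|}\,\beta^{N_j},\qquad N_j=\sum_{i\sim j}|\cT_i|.
\]
The variable $N_j$ is dominated by a Poisson variable with mean $d\lambda_1T$. This proves the first bound in \eqref{eq:wbound}. The second follows from Lemma~\ref{lem:local}(i) and the lower bound on $\bar f$.
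\end{proof}

By \eqref{eq:bounds}, the integral $\int\beta^{q|x|}\dd\bar P$ is at most $\exp(\beta^q\lambda_1T)$. Therefore
\begin{equation}\label{eq:lint}
\int\E|\ell(x)-1|^q\,\bar P(\mathrm dx)\le C_qM^{-q/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:iid}(i)}

Let $\cC$ be a finite partition of $\cX$ into sets of positive measure, and let $c_j$ be the set containing $X_j$. Define a law $P_\cC$ on $\cX^M$ as follows. First draw $(c_1,\dots,c_M)$ as under $P$. Then draw the components independently, with laws $\bar P(\cdot\mid c_j)$.

\begin{lemme}\label{lem:entropy}
Let $v(x)$ be a positive function of $(x,\omega)$ that is constant in $x$ on each set of $\cC$. Then
\[
\KL(P\,\|\,P_\cC)\le M\int\E\Big[\frac{(\ell(x)-v(x))^2}{v(x)}\Big]\bar P(\mathrm dx).
\]
\end{lemme}

\begin{proof}
Under $P$, the law of $X_j$ given $c_j$ is $\bar P(\cdot\mid c_j)$. The chain rule, data processing and exchangeability give
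\[
\KL(P\,\|\,P_\cC)=\sum_{j=1}^MI\big(X_j;(X_i)_{i<j},(c_i)_{i>j}\mid c_j\big)\le M\,I\big(X_1;(X_i)_{i\geq2}\mid c_1\big).
\]
Given $(X_1,\zeta)$, the vector $(X_i)_{i\geq2}$ is a uniform ordering of the atoms of $\zeta-\delta_\emptyset$. So the last mutual information equals $I(X_1;\zeta\mid c_1)$.

By \eqref{eq:insert}, the pair $(X_1,\zeta)$ has the law of $(x,\xi(\omega))$ under the probability measure $\ell(x,\omega)\bar P(\mathrm dx)\P(\mathrm d\omega)$. Let $\bar\ell(x)$ be the $\bar P$-average of $\ell$ over the set $c$ of $\cC$ that contains $x$. Under this measure, the law of $x$ given $c$ is $\bar P(\cdot\mid c)$. Its law given $(c,\omega)$ has density $\ell/\bar\ell$ with respect to $\bar P(\cdot\mid c)$. Since $\xi$ is a function of $\omega$,
\[
I(X_1;\zeta\mid c_1)\le\E\int\ell\log\frac{\ell}{\bar\ell}\dd\bar P
\le\E\int\Big(\ell\log\frac\ell v-\ell+v\Big)\dd\bar P .
\]
The second inequality holds because the two integrals differ by $\int(\bar\ell\log(\bar\ell/v)-\bar\ell+v)\dd\bar P\geq0$. We conclude with $\log u\le u-1$.
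\end{proof}

For the trivial partition, $P_\cC=Q$. Taking $v=1$ and using \eqref{eq:lint} with $q=2$ proves Theorem~\ref{thm:iid}(i). Only $T,d,\lambda_0,\lambda_1$ have entered the constants. \qed

\section{Proofs for the Bayes classifier}\label{app:main}

From now on $\cC$ is the partition into cells at resolution $m$. By \eqref{eq:bounds}, every cell has $\bar P$-probability at least $1/C_m$. We write $P^{(m)}=P_\cC$, and $f^{(m)}$ for its density. Under both $P$ and $Q$, the vector of cells is uniformly distributed given $Z$. Hence
\begin{equation}\label{eq:fm}
f^{(m)}(\mathbf x)=\Big(\prod_j\bar f(x_j)\Big)\frac{P(Z=z)}{Q(Z=z)},\qquad z=Z(\mathbf x).
\end{equation}

\subsection{Reduction to the histogram}

\begin{lemme}\label{lem:cont}
Fix $s\geq0$. As $m\to\infty$, the quantities $|\bar f(x)-\bar f(x')|$ and $\sqrt M\|\ell(x)-\ell(x')\|_2$ tend to zero. The convergence is uniform in $M$, in the model, and in the pairs $x,x'$ that have $s$ events and share a cell.
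\end{lemme}

\begin{proof}
Let $m\geq s$, and pair the events of $x$ and $x'$ in increasing order. Paired events lie in the same bin. Let $O$ be the union of the occupied bins, whose length is at most $sT/m$. Let $\kappa_m$ be the modulus of continuity of $h$ at $2T/m$.

For $t\notin O$, paired events lie on the same side of $t$. So the intensities of $j$ and of its neighbors at $t$ change by at most $Cs\kappa_m$ when $\cT^{j\leftarrow x}$ is replaced by $\cT^{j\leftarrow x'}$. With probability at least $1-d\lambda_1sT/m$, no neighbor of $j$ has an event in $O$. In that case, the intensities of $j$ at two paired events differ by at most $C(s+N_j)\kappa_m$. All intensities lie in $[\lambda_0,\lambda_1]$. On this event, if $\cT_j=\emptyset$, we obtain
\[
|\log w_j(x)-\log w_j(x')|\le Cs(1+s+N_j)\kappa_m+Cs/m .
\]
If $\cT_j\neq\emptyset$, both weights vanish. The weights are bounded in $L^8$ by \eqref{eq:wbound}. So $w_j(x)-w_j(x')$ tends to zero in probability and then in $L^4$, uniformly.

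Taking expectations and averaging over $j$ gives the claim on $\bar f$. As $\bar f$ is bounded below on $\{|x|=s\}$, the local variables $U_j=w_j(x)/\bar f(x)-w_j(x')/\bar f(x')$ also tend to zero uniformly in $L^4$. Their average is $\ell(x)-\ell(x')$, which is centered. Lemma~\ref{lem:local}(i) with $q=2$ concludes the proof.
\end{proof}

\begin{prop}\label{prop:suff}
There is a sequence $\eps_m\to0$ such that $\|f-f^{(m)}\|_1\le\eps_m+CM^{-1/2}$ for all $m$, all $M$ and all models in $\cP_M$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:entropy} with $v=\bar\ell$ where $\bar\ell\geq1/2$, and $v=1$ elsewhere. Then
\[
\frac{(\ell-v)^2}{v}\le2(\ell-\bar\ell)^2+4(\ell-1)^2(\bar\ell-1)^2 .
\]
By the Cauchy--Schwarz and Jensen inequalities and \eqref{eq:lint}, the last term has integrated expectation at most $C/M^2$. Therefore
\[
\KL(P\,\|\,P^{(m)})\le2J_m+\frac CM,\qquad
J_m=\sup_M\sup_{\cP_M}M\int\E(\ell-\bar\ell)^2\dd\bar P .
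\]
Fix $s$ and let $m\geq s$. By Lemma~\ref{lem:cont} and Jensen's inequality, the contribution of $\{|x|\le s\}$ to $J_m$ tends to zero as $m\to\infty$. The set $\{|x|>s\}$ is a union of cells, and $\bar\ell$ is the best approximation of $\ell$ by a constant on each cell. By \eqref{eq:wbound}, the contribution of this set is at most
\[
M\int_{|x|>s}\E(\ell-1)^2\dd\bar P\le C\int_{|x|>s}(\beta^2\lambda_1)^{|x|}\dd\nu .
\]
This tends to zero as $s\to\infty$, so $J_m\to0$. Pinsker's inequality gives the result with $\eps_m=2\sqrt{J_m}$.
\end{proof}

\subsection{A local limit theorem}

We strengthen the central limit theorem for $Z$ by controlling the effect of a unit shift, in the spirit of \citet{RR}. Let $\psi(y)=M^{D/2}P\big(Z=\lfloor\sqrt M(y+\bar S)\rfloor\big)$ for $y\in\R^D$. This is the density of $W$ plus an independent uniform vector on $[0,M^{-1/2})^D$.

\begin{prop}\label{prop:llt}
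Fix $m$. For $M$ large enough, the eigenvalues of $\Sigma$ lie in $[1/C_m,C_m]$ for all models. Uniformly over $\cP_M$, as $M\to\infty$,
\[
\|\psi-\varphi_\Sigma\|_1\to0,\qquad
\sum_{z\in\mathbb Z^D}\Big|P(Z=z)-M^{-D/2}\varphi_\Sigma\big(z/\sqrt M-\bar S\big)\Big|\to0 .
\]
\end{prop}

\begin{proof}
Lemma~\ref{lem:local}(i) gives $\E|W|^4\le C_m$. Let $c\neq\{\emptyset\}$ be a cell, $e_c$ the corresponding basis vector, and $\bar\ell_c$ the value of $\bar\ell$ on $c$. When $X_1\in c$, the histogram of $\zeta$ is $Z-e_c$. Also $P(X_1\in c\mid Z)=Z_c/M$. So \eqref{eq:insert} gives, for $|G|\le1$,
\[
\E\Big[\frac{Z_c}{M\bar P(c)}\,G(Z-e_c)\Big]=\E\big[\bar\ell_c\,G(Z)\big].
\]
Both $Z_c/(M\bar P(c))$ and $\bar\ell_c$ are within $C_mM^{-1/2}$ of $1$ in $L^1$. Hence
\[
\sum_z|P(Z=z+e_c)-P(Z=z)|\le C_mM^{-1/2}.
\]
The function $\psi$ is constant on cubes of side $M^{-1/2}$. Shifting it along $e_c$ by a fraction $u$ of a side changes it in $L^1$ by $u$ times the sum above. Consequently $\|\psi(\cdot+y)-\psi\|_1\le C_m|y|$ for all $y$. The densities $\psi$ are also tight. By the Kolmogorov--Riesz theorem, they form a relatively compact subset of $L^1(\R^D)$.

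Take any sequence of models with $M\to\infty$. Along a subsequence, $\Sigma\to\Sigma_\infty$ and $\psi$ converges in $L^1$. By Lemma~\ref{lem:local}(ii) and the Cram\'er--Wold device, the limit of $\psi$ is a density of $\mathcal N(0,\Sigma_\infty)$. Thus $\Sigma_\infty$ is invertible and $\|\psi-\varphi_\Sigma\|_1\to0$. Since the sequence was arbitrary, the eigenvalue bounds and the first limit hold uniformly. The second limit follows on replacing $\varphi_\Sigma$ by its step approximation on the same cubes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Under $Q$, the vector $Z$ is multinomial, with cell probabilities bounded below. Write $y=z/\sqrt M-\bar S$. By Stirling's formula,
\[
Q(Z=z)=M^{-D/2}\varphi_{\Sigma^0}(y)(1+o(1)),
\]
uniformly over the models and over $|y|\le\log M$. By \eqref{eq:approx} and \eqref{eq:fm},
\[
\|f^{(m)}-f^{[m]}\|_1=\sum_z\Big|P(Z=z)-(1+o(1))M^{-D/2}\varphi_\Sigma(y)\one_{\{|y|\le\log M\}}\Big|.
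\]
This tends to zero uniformly, by Proposition~\ref{prop:llt} and because $P(|W|>\log M)\to0$. Proposition~\ref{prop:suff} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:iid}(ii)}

If $Q(E_M)\to0$, then part (i) and data processing give $P(E_M)\le(C+\log2)/\log(1/Q(E_M))\to0$.

Conversely, let $P(E_M)\to0$ and fix $m$. Take a subsequence along which $Q(E_M)$ tends to its upper limit, and along which $\Sigma$ and $\Sigma^0$ converge. Their limits $\Sigma_\infty$ and $\Sigma_\infty^0$ are invertible. The laws of $W$ under $P$ and $Q$ converge to the corresponding Gaussian laws. Let $\gamma_i$ be the eigenvalues of $(\Sigma^0_\infty)^{-1}\Sigma_\infty$. Part (i), data processing and lower semicontinuity give
\[
\KL\big(\mathcal N(0,\Sigma_\infty)\,\|\,\mathcal N(0,\Sigma^0_\infty)\big)=\frac12\sum_i(\gamma_i-1-\log\gamma_i)\le C .
\]
So the $\gamma_i$ lie in a compact subset of $(0,\infty)$ that does not depend on $m$. On this set, $\gamma^{-1}-1+\log\gamma$ is at most a constant times $\gamma-1-\log\gamma$. The reverse divergence is therefore bounded by a constant $C'$, also independent of $m$.

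Under $Q$, the ratio $\Lambda=\varphi_\Sigma(W)/\varphi_{\Sigma^0}(W)$ converges in law to a variable $\Lambda_\infty$ with $\E\Lambda_\infty=1$ and $\E\log(1/\Lambda_\infty)\le C'$. Since $\E(\log\Lambda_\infty)_+\le1$, Markov's inequality gives $\P(\Lambda_\infty\le\tau)\le(C'+1)/\log(1/\tau)$ for $\tau\in(0,1)$. Now
\[
Q(E_M)\le Q(\Lambda\le\tau)+Q(|W|>\log M)+\frac1\tau\int_{E_M}f^{[m]}\dd\nu^{\otimes M}.
\]
By Theorem~\ref{thm:main},
\[
\limsup_MQ(E_M)\le\frac{C'+1}{\log(1/\tau)}+\frac{\eps_m}\tau .
\]
Let $m\to\infty$ and then $\tau\to0$. \qed

\subsection{Proof of Corollary~\ref{cor:bayes}}

Part (i) follows from Lemma~\ref{lem:plug} and Theorem~\ref{thm:main}. For (ii), equation \eqref{eq:sigma} shows that the two models have the same $f^{[m]}$. So the upper limit of $\|f_1-f_2\|_1$ is at most $2\eps_m$ for every $m$.

For (iii), we have $\cR^*=\int(\sum_kp_kf_k-\max_kp_kf_k)$. With \eqref{eq:maxmin}, this gives
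\[
p_0\max_{k\neq l}\int f_k\wedge f_l\le\cR^*\le\sum_{k<l}\int f_k\wedge f_l .
\]
Thus $\cR^*\to0$ if and only if, for each $k\neq l$, there are events with $P_k(E_M)\to0$ and $P_l(E_M^c)\to0$. By Theorem~\ref{thm:iid}(ii), this is equivalent to the same property for $Q_k$ and $Q_l$. That holds if and only if their Hellinger affinity $(1-H^2(\bar P_k,\bar P_l))^M$ tends to zero. \qed

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

Let $\cR_m^Z=1-\sum_z\max_kp_kP_k(Z=z)$ be the Bayes risk for the observation $Z$. Below, $o(1)$ refers to $M\to\infty$ with $m$ fixed. It is uniform in $n$ and in the classes.

\paragraph{First step.}
We compare $\cR_m^Z$ with $\cR^*$. By Lemma~\ref{lem:cont} and the tail bound given by \eqref{eq:bounds}, for $m$ large enough and for all classes,
\[
\sum_{c\in\cC}|\bar P_k(c)-\bar P_l(c)|\geq\|\bar f_k-\bar f_l\|_1-\delta/2 .
\]
If $\bar P_k\neq\bar P_l$, the means of $Z/M$ in the two classes are therefore at distance at least $1/C_m$. Chebyshev's inequality gives $\sum_zP_k(Z=z)\wedge P_l(Z=z)\le C_m/M$.

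Split $[K]$ into groups $\mathcal K$ of classes with the same one-component law. Within a group, the factor $\prod_j\bar f(x_j)/Q(Z=z)$ in \eqref{eq:fm} is common to all classes, and it integrates to one over $\{Z=z\}$. Using \eqref{eq:maxmin},
\[
\int\max_kp_kf_k^{(m)}\le\sum_{\mathcal K}\int\max_{k\in\mathcal K}p_kf_k^{(m)}
=\sum_z\sum_{\mathcal K}\max_{k\in\mathcal K}p_kP_k(Z=z)\le1-\cR_m^Z+\frac{C_m}M .
\]
With Proposition~\ref{prop:suff}, we obtain
\begin{equation}\label{eq:RZ}
0\le\cR_m^Z-\cR^*\le\eps_m+o(1).
\end{equation}
Moreover $\cR_m^Z=1-\int\max_kp_k\psi_k(y-\bar S_k)\dd y$. So $|\cR_m^Z-\cR_m^G|=o(1)$ by Proposition~\ref{prop:llt}. This proves the first inequality of the theorem.

\paragraph{Second step.}
Let
\[
\Delta=1\wedge\sum_k\big(|\widehat p_k-p_k|+|\widehat S_k-\bar S_k|+\|\widehat\Sigma_k-\Sigma_k\|\big),
\]
with $\Delta=1$ if a class is absent. Given the labels, the bound $\E|W|^4\le C_m$ shows that the errors on $\bar S_k$ and $\Sigma_k$ have mean at most $C_m/\sqrt{n\widehat p_k}$. Since $n\widehat p_k$ is binomial with $p_k\geq p_0$, we get $\E\Delta\le C_m/\sqrt n$.

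Suppose that $\Delta$ is below a small constant depending on $m$. Then, on the segment between the true and the estimated parameters, the covariance matrices have eigenvalues in a fixed compact subset of $(0,\infty)$. On this segment, the gradient of the Gaussian score at $y$ with respect to its parameters is at most $C_m\exp(-|y-\bar S_k|^2/C_m)$. The Riemann sums of this function on the lattice $M^{-1/2}\mathbb Z^D$ are bounded. With Proposition~\ref{prop:llt},
\[
\sum_k\sum_z\Big|p_kP_k(Z=z)-\widehat p_kM^{-D/2}\varphi_{\widehat\Sigma_k}\big(z/\sqrt M-\widehat S_k\big)\Big|\le C_m\Delta+o(1).
\]
Lemma~\ref{lem:plug} then gives $\cR(\widehat g_m)-\cR_m^Z\le C_m\Delta+o(1)$. For larger $\Delta$, this bound is trivial after enlarging $C_m$. Taking expectations and adding \eqref{eq:RZ} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:blocks}}\label{app:blocks}

Let $N=M/b$ be the number of blocks, and let $F_k$ be the law of the counting measure of one block in class $k$. Then $\xi$ has law $F_k^{*N}$, where $*$ denotes convolution. As $X$ is a uniform ordering of $\xi$,
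\[
\frac12-\cR^*=\frac14\big\|F_1^{*N}-F_2^{*N}\big\|,
\]
where $\|\cdot\|$ is the total mass of the variation of a signed measure.

For a bounded function $v$ on $\cX$, let $V_k$ be the sum of $v$ over the components of one block of class $k$. For $q\le b$, the moment $\E V_k^q$ equals $b!/(b-q)!$ times the integral of $v^{\otimes q}$ against the $q$-dimensional marginal, plus terms involving lower marginals. By polarization, these integrals determine a symmetric measure. Hence $r$ is the smallest order at which the moments, or equivalently the cumulants, of $V_1$ and $V_2$ differ for some $v$. Fix such a $v$.

\paragraph{First step: distinguishing the classes.}
If $r=1$, Hoeffding's inequality for $\sum_jv(X_j)$ gives (i). Let $r\geq2$, and let $\chi_k$ be the characteristic function of $V_k$ minus the common mean. At $t=N^{-1/2}$, we have $\chi_k(t)=1+O(1/N)$ and $\chi_1(t)-\chi_2(t)\sim\kappa N^{-r/2}$ for some $\kappa\neq0$, which is real if $r=2$. Therefore, for large $N$,
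\[
\big\|F_1^{*N}-F_2^{*N}\big\|\geq|\chi_2(t)|^N\,\Big|\Big(\frac{\chi_1(t)}{\chi_2(t)}\Big)^N-1\Big|\geq cN^{1-r/2}.
\]

For $r=2$, the two classes have the same $\bar P$ and $\bar S$, and the $\Sigma_k$ do not depend on $M$. Thus $\cR_m^G$ does not depend on $M$. By Theorem~\ref{thm:learn}, the upper and lower limits of $\cR^*$ differ by at most $2\eps_m$ for all large $m$, so $\cR^*$ converges. The limit is less than $1/2$ by the last display, and positive by Corollary~\ref{cor:bayes}(iii). This proves (ii).

\paragraph{Second step: the matching upper bound.}
We hide one block among independent components, as in the ``blanket'' argument of \citet{BBGN}. Let $\pi$ be the law of a Poisson process with rate $\lambda_0$ on $[0,T]$. Let $F_0$ be the law of the counting measure of a sample from $\pi^{\otimes b}$. By \eqref{eq:bounds}, $F_k\geq\alpha F_0$ with $\alpha=e^{-b(\lambda_1-\lambda_0)T}$. So each block has law $F_0$ with probability $\alpha$. We replace the blocks one at a time, and use that convolution with a probability measure is a contraction:
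\begin{equation}\label{eq:tele}
\big\|F_1^{*N}-F_2^{*N}\big\|\le N\,\E\big\|(F_1-F_2)*F_0^{*B}\big\|,\qquad B\sim\mathrm{Bin}(N-1,\alpha).
\end{equation}

Let $u$ be the density, with respect to $\pi^{\otimes b}$, of the difference of the two anonymous block laws. It is symmetric, and square integrable by \eqref{eq:bounds}. By the definition of $r$, its conditional expectation given fewer than $r$ coordinates is zero. Put $b'=b(B+1)$. The measure $(F_1-F_2)*F_0^{*B}$ is the image of $\bar u\dd\pi^{\otimes b'}$ under the map to counting measures, where
\[
\bar u(\mathbf x)=\binom{b'}{b}^{-1}\sum_{J\subset[b'],\,|J|=b}u(\mathbf x_J).
\]
The terms indexed by $J$ and $J'$ are orthogonal unless $|J\cap J'|\geq r$. The proportion of such pairs is at most $\binom br(b/b')^r$. Hence $\|\bar u\|_1\le\|\bar u\|_2\le C(B+1)^{-r/2}$. Since $\E(B+1)^{-r/2}\le CN^{-r/2}$, inequality \eqref{eq:tele} completes the proof of (iii).

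\paragraph{Third step: every order occurs.}
Let $r\geq2$. Take $T=1$, $h\equiv1$ and $\Phi(u)=(u\vee\lambda_0)\wedge1$, with all baselines equal to $\lambda_0$. In a \emph{star}, a center excites each of $s$ leaves with weight $1$, and there are no other interactions. The first block contains $\binom rs$ stars with $s$ leaves for each even $s\le r$. The second block does the same for odd $s$. Recall that $\sum_s(-1)^s\binom rss^q$ equals $0$ for $q<r$ and $(-1)^rr!$ for $q=r$. In particular, the two blocks have the same size.

Let $\cT_0$ be the path of a center and $\cT_1$ that of a leaf. The leaves are i.i.d.\ given the center. So the sum of $v$ over a star has cumulant generating function
\[
t\mapsto\log\E\exp\Big(tv(\cT_0)+s\log\E\big[e^{tv(\cT_1)}\mid\cT_0\big]\Big).
\]
Its $q$-th cumulant is a polynomial in $s$ of degree at most $q$. The coefficient of $s^q$ is the $q$-th cumulant of $G=\E[v(\cT_1)\mid\cT_0]$. Cumulants add over stars. Therefore the cumulants of $V_1$ and $V_2$ agree below order $r$ for every $v$. At order $r$, they differ by $(-1)^rr!$ times the $r$-th cumulant of $G$.

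Take $v=\one_{\{\emptyset\}}$. Then $G=\exp(-\lambda_0-(1-\lambda_0)(1-\tau)_+)$, where $\tau$ is exponential with rate $\lambda_0$. As $\lambda_0\to0$, the $q$-th moment of $G-e^{-\lambda_0}$ is $\lambda_0\int_0^1(e^{-t}-1)^q\dd t+o(\lambda_0)$. Products of two or more such moments are $O(\lambda_0^2)$. So the $r$-th cumulant of $G$ is nonzero for small $\lambda_0$, and the order is exactly $r$. \qed

\end{document}
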